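\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sharpP}{\ensuremath{\#\mathsf{P}_1}}
\newcommand{\ag}{\mathrm{ag}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Enc}{\mathrm{Enc}}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Inference Is \sharpP-Hard for a Finite-Range Two-Dimensional Ising Model with Constant Interaction Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference with predecessor relations evaluates relational models on $k\times m$ grids in polynomial time when $k$ is bounded. We show that, unless $\sharpP\subseteq\mathsf{FP}$, the bound cannot be dropped even for an Ising model with constant interaction strength. We construct one finite, though very large, neighborhood in $\Z^2$ with the following property: for every fixed rational edge weight $w>1$, computing the partition function of the zero-field ferromagnetic Ising model on the $k\times m$ torus, with $k$ and $m$ in unary, is \sharpP-hard. The model has one unary predicate and one soft rule, and it has no hard constraints, evidence or disorder. A second neighborhood gives the same result for helical boundary conditions. Consequently, inference in a two-state cyclic chain with a bounded number of equally weighted predecessor rules is \sharpP-hard when the orders of the predecessors are part of the input. The proof encodes tilings in the maximum cuts of a Cayley graph of $\Z^2$, and recovers their number from partition functions at a single temperature.
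\end{abstract}

\section{Introduction}

A statistical relational model specifies a large probability distribution by a few first-order rules, and lifted inference aims to evaluate it in time polynomial in the domain size. The standard route is \emph{weighted first-order model counting (WFOMC)}~\cite{vdb}. For sequential data, one adds a linear order to the domain~\cite{tk}. A rule such as $S(x)\land Pred_d(x,y)\Rightarrow S(y)$ then says that a hidden state tends to recur $d$ steps later.

Zou et al.~\cite{zou} proved that two-variable WFOMC stays polynomial with the predecessor relations $Pred_1,\dots,Pred_k$, for every fixed $k$. They singled out grids as the application that would matter most, and their example was the two-dimensional Ising model with constant interaction strength. Their algorithm handles a grid only when its height $k$ is bounded. They also observed that its cost is exponential in $k$ even if only a few of the predecessor relations are used.

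Existing results do not say whether this limit belongs to the algorithm or to such models. Two-variable WFOMC on unbounded grids is \sharpP-hard~\cite{kuang,toth26}, but the hard sentence spells out a Turing machine, with one predicate per tile and hard matching constraints. The classical hardness results for the Ising model~\cite{barahona,jerrum,istrail} write an instance into the graph or its couplings, which is impossible when all sites and couplings are alike. Meanwhile, the best-known homogeneous case, the nearest-neighbor model, is exactly solvable on tori of every size~\cite{onsager,kaufman}.

In this paper, we show that the homogeneous model itself can be hard. There is a finite set $D\subset\Z^2$ such that the zero-field Ising model that joins every site $x$ to the sites $x\pm v$, $v\in D$, has a \sharpP-hard partition function on $k\times m$ tori (Theorem~\ref{thm:main}). The only inputs are $k$ and $m$, in unary. The same $D$ works for every fixed rational ferromagnetic edge weight, however close to $1$. To our knowledge, this is the first hardness result for an Ising model with equal couplings on a fixed translation-invariant lattice.

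We also prove the theorem for helical boundary conditions, which arise when a grid is laid out along one cyclic order. This makes the rule $S(x)\land Pred_d(x,y)\Rightarrow S(y)$ hard on a cyclic domain, with a bounded number of values $d$ given in the input and one common weight (Corollary~\ref{cor:chain}). Unless $\sharpP\subseteq\mathsf{FP}$, no exact algorithm for such chains is polynomial in both the domain size and the largest $d$.

The proof has to overcome two obstacles. First, a site holds one bit and interacts only in pairs, so there is no obvious place to store a tile. We store tiles in the \emph{positions of domain walls}, and choose $D$ so that the maximum cuts arrange their walls into tilings (Section~\ref{sec:encoding}). Second, these are the least likely configurations of a ferromagnet. The usual way to reach them is to change the temperature with edge gadgets, which would destroy the lattice. We vary the length $m$ instead, and isolate them by divisibility (Section~\ref{sec:amplify}).

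The set $D$ is very large, the boundary conditions are periodic, and both side lengths vary. We make no claim about small neighborhoods or about the nearest-neighbor model in three dimensions.

\section{Related Work}

WFOMC is polynomial for two-variable logic and can be \sharpP-hard with three variables~\cite{beame}. The linear order axiom~\cite{tk} and fixed predecessor relations~\cite{zou} preserve tractability. The closest negative result is that of Kuang et al.~\cite{kuang}, included in~\cite{toth26}. They encode a tiling problem on square grids with free boundary and deduce hardness for two linear orders. Our theorem uses different boundary conditions and replaces their tiling sentence with a single attractive rule of fixed weight.

The Ising partition function is $\#\mathsf{P}$-hard on general graphs~\cite{jvw,js}. It is also hard on lattices when the input selects the sites, edges or couplings~\cite{barahona,jerrum,istrail}; see~\cite{welsh} for a survey. Much less is known when only the size of a lattice is given, and Pak~\cite{pak} lists several open problems of this kind. Ising ground states can simulate computations and other spin systems~\cite{gu,cc}, but these constructions choose couplings or fields site by site. Gottesman and Irani~\cite{gi} prove hardness for translation-invariant systems with many states per site. Jeandel and Vanier~\cite{jv} relate the numbers of periodic tilings to counting classes.

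We borrow several tools. The tile system of Appendix~\ref{app:tiles} follows~\cite{gi,jv}; in particular, the use of a prime size to exclude smaller periods is from~\cite{gi}. Our gadgets are the odd-cycle and pentagonal inequalities for cuts~\cite{dl}. Coding objects by integers with distinct sums, so that differences identify them, was used for circulant graphs in~\cite{cgv}. The polynomial in Section~\ref{sec:amplify} is the classical one for lifting idempotents, and it plays the role of the modulus-amplifying polynomials of~\cite{toda,bt}.

\section{Preliminaries}

Intervals $[a,b]$ consist of integers. A point of $\Z^2$ is written $x=(x_1,x_2)$, and \emph{row $j$} is $\Z\times\{j\}$.

\subsection{WFOMC with Predecessor Relations}

The WFOMC of a sentence over a domain of size $n$ is the sum, over its models, of the product of the weights of all ground literals. For a set $L$ of positive integers, the axiom $Linear(\le,(Pred_d)_{d\in L})$ makes $\le$ a linear order and makes $Pred_d(x,y)$ true exactly when $y$ comes $d$ places after $x$. We call $d$ a \emph{lag}. The relation $CirPred_d$ is defined in the same way, with places counted modulo $n$. In a Markov logic network (MLN)~\cite{mln}, a rule of weight $\ln w$ contributes a factor $w$ for each satisfied grounding.

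\subsection{The Ising Model on a Grid}

A \emph{set of lags} in the plane is a finite set $D\subset\Z^2\setminus\{0\}$ that contains no two opposite vectors.

\begin{definition}
Let $\gamma\in\{0,1\}$. A \emph{configuration} is a map $s:\Z^2\to\{\pm1\}$. If $s$ is invariant under translation by $(k,-\gamma)$ and $(0,m)$, let
\[
\ag(s)=\bigl|\{(x,v): x\in[0,k-1]\times[0,m-1],\ v\in D,\ s(x)=s(x+v)\}\bigr|.
\]
The \emph{partition function} is $Z_{D,\gamma}(k,m;w)=\sum_s w^{\ag(s)}$, summed over all such $s$.
\end{definition}

The case $\gamma=0$ is the torus. The case $\gamma=1$ is the helical grid~\cite{kw}, which $x\mapsto x_1+kx_2$ identifies with a cyclic order on $km$ elements. The model is ferromagnetic when $w>1$. If $Adj$ holds on the pairs $(x,x+v)$ and the grid is large enough for these pairs to be distinct, then $Z_{D,\gamma}$ is the weighted model count of
\begin{equation}\label{eq:sentence}
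\forall x\forall y:\ Aux(x,y)\Leftrightarrow\bigl(Adj(x,y)\land(S(x)\Leftrightarrow S(y))\bigr),
\end{equation}
where true $Aux$ atoms have weight $w$ and all other literals have weight $1$.

\subsection{Unary Counting Problems}

The class \sharpP\ consists of the functions that count the accepting paths of a nondeterministic polynomial-time machine with unary input~\cite{valiant}. Tuples of unary inputs are coded by a pairing function, and hardness refers to polynomial-time Turing reductions. The inclusion $\sharpP\subseteq\mathsf{FP}$ would imply $\mathsf{E}=\mathsf{NE}$~\cite{book}. Our hardness proof uses one external result: there is a function $f\in\sharpP$ that is \sharpP-hard~\cite{valiant,beame}. We fix such an $f$.

\subsection{Tilings}

A \emph{tile system} has tiles $1,\dots,\tau$ and two sets $H,V$ of ordered pairs of tiles. A \emph{block} is a translate of $[0,2]\times[0,1]$. A \emph{tiling} of $\Z^2$, or of a rectangle, is a map $t$ from its cells to tiles such that
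\[
(t(c),t(c+(1,0)))\in H\quad\text{and}\quad(t(c),t(c+(0,1)))\in V
\]
whenever both cells are present. We also require $t$ to be injective on every block. For $o\in\{\pm1\}$, we call $t$ an \emph{$o$-tiling} if $c\mapsto t(oc)$ is a tiling. Thus a $(-1)$-tiling is a tiling rotated by a half-turn.

\section{Encoding Tilings with a Single Unary Predicate}\label{sec:encoding}

In this section, we turn an arbitrary tile system into a set of lags. Let $M$ be an even integer that is sufficiently large in terms of $\tau$, and put
\[
W=6M,\qquad \Omega=4^\tau W,\qquad Q=M^2+\Omega .
\]
These numbers are even. We use freely that $Q$ exceeds any fixed multiple of $\Omega$.

\subsection{Walls}

Let $\chi(x)=(-1)^{x_1+x_2}$, and for a configuration $s$ let $\sigma=\chi s$. Row $j$ has a \emph{wall} at position $X$ if $\sigma(X,j)\ne\sigma(X+1,j)$. The \emph{sign} of this wall is $\sigma(X+1,j)$, so signs alternate along a row.

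We place walls about $Q$ apart and store a tile in the displacement of each one. A \emph{frame} is a pair $(\theta,o)$ with $\theta\in[0,2Q-1]$ and $o\in\{\pm1\}$. A frame \emph{fits} a wall if, for some integer $i$ and some tile $t$, the wall has sign $(-1)^i$ and position
\[
\theta+iQ+oW4^{t}.
\]
Then $i$ and $t$ are unique, and we call them the \emph{index} and the \emph{tile} of the wall. For a map $t:\Z^2\to[1,\tau]$, let $\Enc(\theta,o,t)$ be the configuration whose row $j$ has exactly one wall of each index $i$, with tile $t(i,j)$, and no other walls. Both values of $o$ must be allowed, since pair interactions are invariant under a half-turn.

\subsection{Gadgets}

Any two cells of a block differ, up to sign, by a vector in
\[
E=\{(1,0),(2,0),(-2,1),(-1,1),(0,1),(1,1),(2,1)\}.
\]
For $e\in E$, let $P_e$ be the set of ordered pairs of distinct tiles, intersected with $H$ if $e=(1,0)$ and with $V$ if $e=(0,1)$. The \emph{allowed distances} in direction $e$ are the numbers
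\[
\delta=e_1Q+W(4^{t'}-4^{t}),\qquad (t,t')\in P_e .
\]
To each of them, and to two \emph{sentinels} $\delta=e_1Q\pm6\Omega$, we attach a \emph{well}:
\[
\begin{cases}
[\delta,\delta+2] & \text{if } e\in\{(1,0),(0,1),(-2,1)\},\\
[\delta-2,\delta] & \text{if } e=(2,1),\\
[\delta-1,\delta+1] & \text{if } e\in\{(2,0),(-1,1),(1,1)\}.
\end{cases}
\]
A \emph{gap} in direction $e$ is the open interval $(\alpha,\beta)$ between two consecutive wells. It satisfies $\beta-\alpha\ge W-2$ and
\begin{equation}\label{eq:parity}
\alpha\equiv\beta\equiv e_1+e_2+1\pmod 2 .
\end{equation}
Wells have positive width so that neighboring gaps do not need the same lag, which would double a coupling. Their one-sided shapes will nevertheless fix the walls exactly.

A \emph{gadget} is a graph with vertices in $\Z\times\{0,1\}$. Its lags are the differences along its edges, taken up to sign. We use the following gadgets.
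\begin{enumerate}[label=(G\arabic*)]
\item An odd cycle in row $0$. It starts at $(0,0)$, takes steps of lengths $1,3,\dots,2M-1$ to the right in some order, and returns by an edge of length $M^2$.
\item The triangle on $(0,0)$, $(M^2/2,0)$ and $(Q+\Omega,0)$.
\item The triangle on $(0,0)$, $(-\Omega,1)$ and $(\Omega,1)$.
\item For each $e\in E$ and each gap $(\alpha,\beta)$ in direction $e$, the complete graph on
\[
(0,0),\quad(a,0),\quad(\alpha+a,e_2),\quad(\beta,e_2),\quad(\rho,0).
\]
Here $a\in[2M,3M]$ is odd and $\rho\in[Q/2,Q/2+M]$ is even. Both are chosen separately for each gap.
\end{enumerate}
The first two gadgets bound the distance between consecutive walls from below and above. The third aligns adjacent rows. The last family forbids wall distances that fall in a gap. All vertices lie in $[-3Q,3Q]\times\{0,1\}$.

\begin{lemma}\label{lem:lags}
The parameters $a$ and $\rho$ can be chosen so that no two gadget edges have the same lag.
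\end{lemma}

\begin{proof}
The lags of (G1)--(G3) are pairwise distinct. A gadget (G4) has two lags that involve no choice, $(\alpha,e_2)$ and $(\beta,e_2)$. These are distinct over all gaps, because wells with the same $e_2$ are disjoint and each endpoint bounds at most one gap. Their first coordinates are within $7\Omega$ of $e_1Q$ and differ from $e_1Q\pm\Omega$. Hence they also differ from the lags of (G1)--(G3).

Treat the gaps one at a time, and put $b=\beta-\alpha-a$. Choosing $a$, and then $\rho$, creates the lags
\begin{gather*}
(a,0),\quad(b,0),\quad(\alpha+a,e_2),\quad(\alpha+b,e_2),\\
(\rho,0),\quad(\rho-a,0),\quad(\alpha+a-\rho,e_2),\quad(\beta-\rho,e_2).
\end{gather*}
The horizontal ones are longer than $2M$, so they avoid the short steps of (G1). There are only $O(\tau^2)$ other lags to avoid. In each line, every first coordinate is an affine function of slope $\pm1$ in the parameter being chosen. No two lags in a line are identically equal or opposite; for $e_2=0$ this uses $\alpha>Q/2$. Each possible coincidence therefore excludes at most two values, out of at least $M/2$.
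\end{proof}

Let $D\subset\Z\times\{0,1\}$ be the set of all these lags, with horizontal lags pointing right.

Under any assignment of spins, an odd cycle has at least one edge with equal endpoints, and $K_5$ has at least four. For $K_5$, the minimum is attained exactly when the five spins sum to $\pm1$. The \emph{excess} of a gadget placed at $x$ is the number of such edges in its translate by $x$, minus this minimum. Let $\ex_x(s)\ge0$ be the total excess of the gadgets placed at $x$, where the excess of (G1) is averaged over the $M!$ orders of its steps. Then $M!\,\ex_x(s)$ is an integer.

The lags of (G1) do not depend on the order. By Lemma~\ref{lem:lags}, there is therefore an integer $c_0$, the sum of the minima, such that every $s$ invariant under $(k,-\gamma)$ and $(0,m)$ satisfies
\begin{equation}\label{eq:energy}
\ag(s)=c_0km+\sum_{x\in[0,k-1]\times[0,m-1]}\ex_x(s).
\end{equation}
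We call $s$ \emph{perfect} if $\ex_x(s)=0$ for all $x$. On a grid that has perfect configurations, they are exactly the maximum cuts. The next proposition describes them and is proved in Appendix~\ref{app:encoding}.

\begin{proposition}\label{prop:encoding}
The following hold for every tile system and every sufficiently large even $M$.
\begin{enumerate}[label=(\alph*)]
\item If $(\theta,o)$ is a frame and $t$ is an $o$-tiling of $\Z^2$, then $\Enc(\theta,o,t)$ is perfect.
\item Let $R\ge10Q$, let $J$ be an interval with $|J|\ge2$, and suppose that $\ex_x(s)=0$ on $[-R-20Q,R+20Q]\times J$. Then exactly one frame $(\theta,o)$ fits all walls in $[-R,R]\times J$. For $j\in J$ and $|i|\le R/Q-3$, row $j$ has exactly one wall of index $i$, and the tiles $t(i,j)$ of these walls form an $o$-tiling.
\end{enumerate}
In particular, $\Enc$ is a bijection from the triples in (a) to the perfect configurations.
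\end{proposition}

\begin{remark}
Apply the proposition to an aperiodic tile set~\cite{berger}, with positions modulo $(3,2)$ added to make it injective on blocks. The resulting antiferromagnet has equal pair couplings and has perfect configurations, but none of them is doubly periodic.
\end{remark}

\section{Counting Ground States at a Fixed Temperature}\label{sec:amplify}

By~\eqref{eq:energy}, $w^{-c_0km}Z_{D,\gamma}$ is a polynomial in $w$ whose constant term counts the perfect configurations. Its value at $w=2$ reveals the parity of that count, but the higher digits are mixed with other terms. The following lemma cancels those terms by combining grids of different lengths.

\begin{lemma}\label{lem:amplify}
Let $T$ be a square matrix over $\Z[u]$, let $A$ be its value at $u=0$, and suppose that $A^{2\mu}=A^\mu$ for some $\mu\ge1$. Then for every $K\ge1$,
\[
\sum_{j=1}^{K}(-1)^{j+1}\binom Kj\Tr T^{jK\mu}\equiv\Tr A^\mu\pmod{u^K}.
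\]
\end{lemma}

\begin{proof}
Put $U=T^\mu$, $B=A^\mu$ and $\phi(z)=1-(1-z^K)^K$. The left-hand side is $\Tr P$, where $P=\phi(U)$. Since $z^K$ divides $\phi$ and $(1-z)^K$ divides $1-\phi$, the polynomial $(z^2-z)^K$ divides $\phi^2-\phi$. Now $U^2\equiv U\pmod u$, so $P^2\equiv P\pmod{u^K}$. Also $P\equiv\phi(B)=B\pmod u$.

The matrix $C=PB+(I-P)(I-B)$ is congruent to $I$ modulo $u$, and is therefore invertible over $\Z[u]/(u^K)$. Over that ring, $PC=PB=CB$. Hence $P$ and $B$ are similar and have the same trace.
\end{proof}

The identity involves only $K$ traces, whatever the dimension of $T$. To use it in a reduction, we need $A^\mu$ to be idempotent for some polynomially bounded $\mu$. We arrange this by making every tiling of a long cylinder repeat one computation periodically.

\section{Hardness of Inference on Grids of Unbounded Height}\label{sec:main}

Fix $\gamma\in\{0,1\}$. Call $\ell$ \emph{admissible} if $\ell=(2-\gamma)p$ for a prime $p\ge23$. Then $\ell\equiv\gamma\pmod2$. Appendix~\ref{app:tiles} constructs the following tile system.

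\begin{proposition}\label{prop:tiles}
There are a tile system and a function $g$ with the following properties, where $\ell$ ranges over admissible numbers.
\begin{enumerate}[label=(\alph*)]
\item Let $t$ be a tiling of $[-3\ell,3\ell]\times J$, where $J$ is a finite interval with $|J|\ge3\ell$. Suppose that $t(i+\ell,j-\gamma)=t(i,j)$ whenever both cells are present. Then $t(i,j)=t(i,j+\ell)$ for $|i|<2\ell$ and $\min J+\ell\le j\le\max J-\ell$.
\item Exactly $\ell^2g(\ell)$ tilings of $\Z^2$ are invariant under $(\ell,-\gamma)$, and all of them are invariant under $(0,\ell)$.
\item Computing $g(\ell)$ for admissible $\ell$, given in unary, is \sharpP-hard.
\end{enumerate}
\end{proposition}

Let $D$ be the set of lags that Section~\ref{sec:encoding} assigns to this tile system, and let $k=\ell Q$. We call $[0,k-1]\times\{j\}$ \emph{level $j$}. A configuration invariant under $(k,-\gamma)$ is a sequence of assignments $r_j\in\{\pm1\}^k$ to the levels, since the site $(x_1,j)$ copies a site of level $j+\gamma\lfloor x_1/k\rfloor$. The sum of $\ex_x(s)$ over level $j$ depends only on four levels, and we write it as $\varepsilon(r_{j-1},r_j,r_{j+1},r_{j+2})$.

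Define a transfer matrix $T$, indexed by triples of assignments, by
\[
T\bigl((r_1,r_2,r_3),(r_2,r_3,r_4)\bigr)=u^{M!\,\varepsilon(r_1,r_2,r_3,r_4)},
\]
with all other entries zero. Its value $A$ at $u=0$ is the adjacency matrix of the transitions with zero excess. Appendix~\ref{app:transfer} derives the next lemma from Propositions~\ref{prop:encoding} and~\ref{prop:tiles}.

\begin{lemma}\label{lem:transfer}
For admissible $\ell$, we have $A^{12\ell}=A^{6\ell}$ and $\Tr A^{6\ell}=4Q\ell^2g(\ell)$.
\end{lemma}

\begin{theorem}\label{thm:main}
For each $\gamma\in\{0,1\}$ there is a finite set of lags $D\subset\Z\times\{0,1\}$ with the following property. Fix any rational $w>1$, or more generally any rational $w>0$ that is not the reciprocal of an integer. Then computing $Z_{D,\gamma}(k,m;w)$ from $k$ and $m$ in unary is \sharpP-hard. For an integer $w\ge2$, it is \sharpP-complete.
\end{theorem}

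\begin{proof}
We compute $g(\ell)$ for an admissible $\ell$. Let $k=\ell Q$. On the $k\times m$ grid, $\prod_x s(x)s(x+v)=1$ for every $v\in D$, so each lag has an even number of disagreeing pairs. As $k$ is even, $\ag(s)-c_0km$ is even, and it is nonnegative by~\eqref{eq:energy}. Hence
\[
Y_m(y)=\sum_s y^{(\ag(s)-c_0km)/2}
\]
is a polynomial with integer coefficients. Closed walks of length $m$ in $T$ correspond to the configurations of the grid, so
\[
Z_{D,\gamma}(k,m;w)=w^{c_0km}\,Y_m(w^2),\qquad \Tr T^m=Y_m(u^{2\cdot M!}).
\]

Let $N=4Q\ell^2g(\ell)$. By Lemma~\ref{lem:transfer}, $N$ is the trace of an idempotent matrix of dimension $2^{3k}$, so $0\le N\le2^{3k}$. Put $r=3k+1$ and $K=2\cdot M!\cdot r$. Lemma~\ref{lem:amplify} with $\mu=6\ell$ gives
\begin{equation}\label{eq:extract}
\sum_{j=1}^K(-1)^{j+1}\binom Kj\,Y_{6\ell Kj}(y)=N+y^rG(y)\qquad\text{for some }G\in\Z[y].
\end{equation}

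Let $y=y_1/y_2$ be a fixed fraction in lowest terms with $y_1\ge2$. The denominator of the left-hand side of~\eqref{eq:extract} is coprime to $y_1$. We may therefore reduce it modulo $y_1^r$, and the residue is $N$, because $N<y_1^r$. The hypothesis on $w$ lets us take $y=w^2$. The left-hand side is then obtained from $K=O(\ell)$ oracle calls with $k=O(\ell)$ and $m=O(\ell^3)$, and all numbers involved have polynomially many bits. Hardness follows from Proposition~\ref{prop:tiles}(c).

For an integer $w$, the partition function counts the ways to choose a configuration and one of $w$ labels for each agreeing pair. This is a \sharpP\ function.
\end{proof}

\begin{remark}
The theorem concerns exact evaluation. For $w>1$, the same partition functions have a fully polynomial randomized approximation scheme~\cite{js}. The second dimension is also needed: for fixed $D$, the transfer matrix gives an exact polynomial-time algorithm whenever $k=O(\log m)$.
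\end{remark}

\section{Consequences for Predecessor Relations}

The helical grid is a cyclic order, so the theorem applies directly to chains. The first model below has the form of the transition rules in the hidden Markov model of~\cite{zou}, with equal weights and a cyclic domain.

\begin{corollary}\label{cor:chain}
There is a constant $c$ such that, for every fixed rational $w>1$, the following problems are \sharpP-hard. The input is the domain size $n$ and a set $L$ of at most $c$ lags, all in unary.
\begin{enumerate}[label=(\alph*)]
\item Compute the partition function of the MLN on a cyclically ordered domain whose rules are
\[
S(x)\land CirPred_d(x,y)\Rightarrow S(y)\qquad(d\in L),
\]
each with weight $\ln w$.
\item Compute the WFOMC of~\eqref{eq:sentence} under $Linear(\le,(Pred_d)_{d\in L})$, where $Adj(x,y)$ stands for $\bigvee_{d\in L}Pred_d(x,y)$.
\end{enumerate}
\end{corollary}

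\begin{proof}
Take $\gamma=1$ and a pair $(k,m)$ queried in the proof of Theorem~\ref{thm:main}. Put $n=km$ and $L_k=\{v_1+kv_2:v\in D\}$. Since $k>6Q$ and $m\ge4$, these are $|D|$ distinct positive integers smaller than $n/2$.

For (a), take $L=L_k$. Along the cycles of $x\mapsto x+d$, exactly half of the disagreeing pairs violate the implication. The partition function is therefore a known integer power of $w$ times $Y_m(w)$, and we use~\eqref{eq:extract} with $y=w$.

For (b), take $L=L_k\cup\{n-d:d\in L_k\}$. The pairs at linear distance $d$ or $n-d$ are exactly the pairs at cyclic distance $d$. Each of the $n!$ orders thus contributes $Z_{D,1}(k,m;w)$. In both cases $c=2|D|$ suffices.
\end{proof}

\section{Conclusion}

We have constructed a finite-range Ising model on $\Z^2$, with equal couplings and no field, whose partition function on $k\times m$ tori is \sharpP-hard at every rational ferromagnetic weight. Its helical version shows that one unary predicate and a bounded number of predecessor relations already make exact inference hard when the lags are part of the input. The proof does not cover grids with free boundary, square tori, or the antiferromagnetic weights $1/2,1/3,\dots$. The main remaining question is how small a hard neighborhood can be.

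\appendix

\section{Proof of Proposition~\ref{prop:encoding}}\label{app:encoding}

\subsection{The Gadgets in Terms of Walls}

We first translate zero excess into conditions on $\sigma$.

In (G1), an odd step joins equal spins exactly when $\sigma$ differs at its ends. The closing edge has even length, so it joins equal spins exactly when $\sigma$ agrees at its ends. Zero excess therefore means that $\sigma$ changes on at most one of the $M$ steps.

In (G2), all distances are even. Zero excess means that $\sigma$ is not constant on the three points.

In (G3) placed at $x$, zero excess means that if $\sigma$ takes the same value at $x+(-\Omega,1)$ and $x+(\Omega,1)$, then it takes that value at $x$.

A gadget (G4) placed at $x$ has two \emph{windows} of wall positions:
\[
[x_1,\ x_1+a-1]\text{ in row }x_2,\qquad [x_1+\alpha+a,\ x_1+\beta-1]\text{ in row }x_2+e_2 .
\]
Two walls $X$ and $X'$ of these rows lie in the respective windows for some $x_1$ if and only if $\alpha<X'-X<\beta$. Suppose that each window contains at most one wall. Let $\omega_1,\omega_2$ be the signs of these walls, with value $0$ for an empty window. By~\eqref{eq:parity}, and since $a$ is odd and $\rho$ is even, the five spins sum to
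\begin{equation}\label{eq:five}
\chi(x)\Bigl(\sigma(x+(\rho,0))-2\omega_1-2(-1)^{e_1}\omega_2\Bigr).
\end{equation}
Zero excess means that this number is $\pm1$.

\subsection{Proof of Part (a)}

Let $X(i,j)$ be the position of the wall of index $i$ in row $j$. Consecutive walls are more than $Q-\Omega=M^2$ and less than $Q+\Omega$ apart. Also $|X(i,j+1)-X(i,j)|<\Omega$.

A horizontal span of length at most $M^2$ crosses at most one wall. This settles (G1), for every order of the steps. The triangle (G2) spans at least one wall, and its two short sides have length at most $M^2$, so $\sigma$ changes along one of them.

For (G3), suppose that $\sigma$ agrees at $x+(\pm\Omega,1)$. Then no wall lies between these points. For every $i$, the coordinate $x_1$ is thus on the same side of $X(i,x_2)$ as of $X(i,x_2+1)$, and $\sigma(x)$ has the required value.

For (G4), each window has length at most $12\Omega$ and so contains at most one wall. If the first window contains the wall of index $i$, then $x_1$ is within $10\Omega$ of $\theta+iQ$. The point $x+(\rho,0)$ then lies between the walls of indices $i$ and $i+1$, so $\sigma(x+(\rho,0))=\omega_1$. If the second window contains the wall of index $i'$, then $x_1$ is within $10\Omega$ of $\theta+(i'-e_1)Q$, and in the same way $\sigma(x+(\rho,0))=(-1)^{e_1}\omega_2$. Hence~\eqref{eq:five} is $\pm1$ when at most one window is occupied.

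If both were occupied, then $i'=i+e_1$. With $c=(i,x_2)$, the number
\[
X(c+e)-X(c)=e_1Q+oW\bigl(4^{t(c+e)}-4^{t(c)}\bigr)
\]
would lie in a gap. But it is an allowed distance: $(t(c),t(c+e))\in P_e$ if $o=1$, and $(t(c+e),t(c))\in P_e$ if $o=-1$. \qed

\subsection{Proof of Part (b)}

We need one arithmetic fact. Let $\Lambda=\{4^1,\dots,4^\tau\}$.

\begin{lemma}\label{lem:differences}
Let $F$ be a set of at least three rationals whose pairwise differences lie in $\Lambda-\Lambda$. Then there is exactly one pair $(h_0,o)\in\mathbb{Q}\times\{\pm1\}$ with $F\subseteq h_0+o\Lambda$.
\end{lemma}

\begin{proof}
A sum of at most three powers of $4$ determines its multiset of exponents, since no carry occurs in base $4$. Fix $z_0\in F$. Every other element is then $z_0+4^p-4^q$ for a unique pair $(p,q)$ with $p\ne q$.

Take two such elements, with pairs $(p,q)$ and $(p',q')$, and write their difference as $4^r-4^{r'}$. Then $\{p,q',r'\}=\{q,p',r\}$ as multisets. If $p\ne p'$, then $p=r$, and $q'\ne p'$ forces $q'=q$. So any two of the pairs agree in exactly one coordinate. It follows that they all agree in the same coordinate.

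A common $q$ gives $(h_0,o)=(z_0-4^q,1)$, and a common $p$ gives $(z_0+4^p,-1)$. Conversely, every valid pair $(h_0,o)$ arises in this way. The two cases exclude each other because $|F|\ge3$.
\end{proof}

All gadgets used below are placed inside the region of zero excess.

\paragraph{Step 1: spacing.}
By (G2), any $Q+\Omega$ consecutive positions of a row include a wall. Now let $X<X'$ be consecutive walls, and let $z$ be the sum of a subset of $\{3,5,\dots,2M-1\}$. Place (G1) at $X$, with the step $1$ first and this subset next. The first step already changes $\sigma$, so $\sigma$ at $X+1+z$ equals the sign of $X$. The same holds for $X'$, whose sign is opposite. Hence $X'-X$ is not a difference of two subset sums.

These differences are the combinations of $3,5,\dots,2M-1$ with coefficients in $\{0,\pm1\}$. The numbers $3,5,7,9$ give all of $[-10,10]$, using
\[
1=3+5-7,\quad2=5-3,\quad4=7-3,\quad6=9-3,\quad8=3+5,\quad10=3+7.
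\]
If $[-b,b]$ is covered, adding a number $v\le2b+1$ covers $[-b-v,b+v]$. By induction, the combinations cover $[-(M^2-15),M^2-15]$. We conclude that
\begin{equation}\label{eq:spacing}
|X'-X-Q|\le2\Omega .
\end{equation}

\paragraph{Step 2: alignment.}
Let $j,j+1\in J$, and let $X$ be a wall of row $j$. Row $j+1$ has a wall $X'$ with $|X'-X|\le\Omega$. Otherwise $\sigma$ would be constant on $[X-\Omega,X+\Omega+1]$ in that row, and (G3) would give $\sigma(X,j)=\sigma(X+1,j)$. By~\eqref{eq:spacing}, $X'$ is unique, and we call it the \emph{partner} of $X$. The gadget (G3) at $(X+3\Omega,j)$ shows that the two walls have the same sign. By~\eqref{eq:spacing} again, consecutive walls have consecutive partners.

\paragraph{Step 3: wells.}
Take three consecutive walls of row $j$, the first in $[-R-5Q,R+5Q]$, together with their partners. Denote their positions by $X(c)$ for $c\in[0,2]\times[0,1]$, and call them a \emph{wall block}. If $c$ and $c+e$ are cells of this block and $e\in E$, then
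\[
|X(c+e)-X(c)-e_1Q|\le5\Omega,
\]
and the signs of the two walls differ by the factor $(-1)^{e_1}$. If $X(c+e)-X(c)$ lay in a gap, some placement of the corresponding gadget (G4) would have both windows occupied. Then~\eqref{eq:five} would have absolute value at least $3$. So this distance lies in a well, and the bound above excludes the sentinels. Thus
\begin{equation}\label{eq:well}
X(c+e)-X(c)=e_1Q+W(4^{t'}-4^{t})+\eta\qquad\text{with }(t,t')\in P_e\text{ and }|\eta|\le2 .
\end{equation}
Moreover, $\eta\ge0$ for $e=(1,0)$ and $e=(0,1)$, while $\eta\le0$ for $e=(2,1)$.

\paragraph{Step 4: exact positions.}
Add~\eqref{eq:well} along a path of three unit steps from $(0,0)$ to $(2,1)$, and subtract~\eqref{eq:well} for $e=(2,1)$. The resulting error $\eta_1+\eta_2+\eta_3-\eta_4$ is a multiple of $W$. It is also a sum of four terms in $[0,2]$, so all four vanish. The three such paths cover every unit edge of the block. Therefore
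\[
h(c)=\bigl(X(c)-X(0,0)-c_1Q\bigr)/W
\]
is an integer for all six cells. Every $\eta$ in~\eqref{eq:well} is then divisible by $W$, and hence zero.

The six values $h(c)$ are distinct, with differences in $\Lambda-\Lambda$. By Lemma~\ref{lem:differences}, $h(c)=h_0+o4^{t(c)}$ for some distinct tiles $t(c)$. A nonzero difference of two powers of $4$ determines its exponents. So~\eqref{eq:well} gives $(t(c),t(c+e))\in P_e$ if $o=1$, and $(t(c+e),t(c))\in P_e$ if $o=-1$. Choosing $\theta$ modulo $2Q$ to match the signs, we obtain a frame that fits the wall block. In this frame, consecutive walls have consecutive indices, partners have equal indices, and the six tiles form an $o$-tiling.

\paragraph{Step 5: a common frame.}
At most one frame fits any three given walls of a wall block. Indeed, in any frame, the difference of two indices is the integer nearest to the difference of the positions divided by $Q$. The uniqueness in Lemma~\ref{lem:differences} then determines $o$ and $\theta\bmod Q$, and the signs determine $\theta\bmod2Q$.

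Wall blocks that start at consecutive walls share four walls. Wall blocks that start at a wall and at its partner share three. Hence all wall blocks have the same frame. They cover all walls in $[-R,R]\times J$, and the indices in each row are consecutive, so every index with $|i|\le R/Q-3$ occurs exactly once. The conditions for an $o$-tiling hold because they hold on every block. This proves (b). Letting $R$ and $J$ grow gives the last assertion of the proposition. \qed

\section{Proof of Proposition~\ref{prop:tiles}}\label{app:tiles}

\paragraph{The machine and part (c).}
Write $f(\nu)$ as the number of words $y\in\{0,1\}^{q(\nu)}$ that pass a polynomial-time test depending on $\nu$, where $q$ is a polynomial. Put $\xi(\nu)=\sum_{\nu'<\nu}(q(\nu')+1)$. Let $\mathcal M$ be a deterministic one-tape polynomial-time machine that accepts exactly the words
\[
\mathtt a^\nu\,y\,z,\qquad y\in\{0,1\}^{q(\nu)}\text{ passes the test},\quad z\in\{\mathtt b,\mathtt c\}^{\xi(\nu)}.
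\]
The machine first overwrites every $\mathtt c$ by $\mathtt b$, so its running time does not depend on $z$. It never moves left of its first cell, and it stays put after accepting.

Let $g(\ell)$ be the number of words of length at most $\ell$ that $\mathcal M$ accepts within $\ell-1$ steps. Then
\[
g(\ell)=\sum_\nu2^{\xi(\nu)}f_\ell(\nu)\qquad\text{with integers }0\le f_\ell(\nu)\le f(\nu)\le2^{q(\nu)} .
\]
The terms occupy disjoint ranges of binary digits. Also $f_\ell(\nu)=f(\nu)$ once $\ell$ exceeds a fixed polynomial in $\nu$. By Bertrand's postulate, an admissible $\ell$ of this size can be found in polynomial time. This proves (c).

\paragraph{The tile system.}
We first describe arrays of symbols with several fields. Some cells are \emph{marked}. A \emph{segment} extends from a marked cell up to, but not including, the next marked cell on its right. The rules are as follows.
\begin{enumerate}[label=(R\arabic*)]
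\item Each cell has a mark bit and a counter modulo $4$, both constant along columns. The counter is $0$ on a marked cell, and otherwise is one more than on the left neighbor. Marks are at least three apart, and the counter just left of a mark is congruent to $\gamma+1$ modulo $2$.
\item Each cell holds an input letter or a blank, constant along columns. Within a segment, no letter follows a blank.
\item Each row of a segment is labeled by a word of the form ${<}^*\,{\bullet}\,{>}^*$, where $\bullet$ is the \emph{token}. All its cells carry the same three bits: the parity of the counter under the token, and flags \emph{first} and \emph{last} that say whether the token is on the first or last cell.
\item From one row to the next, the token moves one cell to the right. If \emph{last} was set, it returns to the marked cell instead.
\item In each row, the flag \emph{first} of a segment equals a flag of the segment on its left. That flag is \emph{first} if $\gamma=0$ and \emph{last} if $\gamma=1$.
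\item Each segment has a work track. In a row with \emph{first} set, it holds the initial configuration of $\mathcal M$ on the segment's input. In any other row, it is obtained from the preceding row by the local update rule of $\mathcal M$, which ignores other segments and is extended arbitrarily to malformed tracks. In a row with \emph{last} set, no cell holds a head in a non-accepting state.
\end{enumerate}
Every rule can be checked on windows of three columns and two rows. A tile is a legal horizontal triple of symbols, recording a cell and its two neighbors. The relation $H$ requires consistent overlaps, and $V$ requires a legal $3\times2$ window. Tilings of the plane thus correspond bijectively to the legal arrays whose tiles are distinct on every block.

\paragraph{Part (a).}
Marks and counters are constant along columns, so they have horizontal period $\ell$. Since $4\nmid\ell$, some column is marked. The complete segments in the rectangle therefore cover $[-2\ell,2\ell]$, and each has length at most $\ell$.

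In a segment of length $\lambda$, each of the two flags is set exactly once every $\lambda$ rows, and so at least twice in $J$. By (R5), adjacent segments have equal lengths. The common length $\lambda$ divides $\ell$. By (R1), $\lambda\ge3$ and $\lambda\equiv\gamma\pmod2$. As $\ell=(2-\gamma)p$, this forces $\lambda=\ell$.

Each segment has \emph{first} set in one of the lowest $\ell$ rows. From that row on, its symbols are determined by its input and the position of its token. They therefore have vertical period $\ell$, which proves (a).

\paragraph{Part (b).}
By the same argument, the marked columns of a tiling of $\Z^2$ invariant under $(\ell,-\gamma)$ form one residue class modulo $\ell$, and the tiling has vertical period $\ell$. Consider the segment that starts in $[0,\ell-1]$. There are $\ell$ choices for its starting column and $\ell$ choices for its token in row $0$. By (R6), its input is one of the $g(\ell)$ words accepted within $\ell-1$ steps; the head cannot leave the segment in that time. These data determine the segment in all rows, and invariance determines the other segments.

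Conversely, every such choice gives a legal array. Rule (R5) holds because the right neighbor of a segment in row $j$ is a copy of that segment in row $j+\gamma$. It remains to check that tiles are distinct on blocks. Two cells whose columns are one or two apart have different counters if they belong to the same segment. Otherwise their triples have different patterns of marks. Two vertically adjacent cells differ in the parity bit or in the flag \emph{first}. \qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

\paragraph{Idempotence.}
Let $v_0,\dots,v_h$ be a walk in the graph of $A$, with $h\ge6\ell$, and write $v_j=(r_j,r_{j+1},r_{j+2})$. We claim that
\begin{equation}\label{eq:middle}
v_j=v_{j+2\ell}\qquad\text{for }2\ell\le j\le h-4\ell .
\end{equation}

Extend $r_0,\dots,r_{h+2}$ arbitrarily to a configuration $s$ invariant under $(k,-\gamma)$. Its excess vanishes on levels $1,\dots,h$, and hence on $[-5k,5k]\times J$ for $J=[6,h-5]$. Since $k\ge20Q$, Proposition~\ref{prop:encoding}(b) applies with $R=4k$. It gives a frame $(\theta,o)$ and an $o$-tiling $t$ of $[-3\ell,3\ell]\times J$. Translation by $(k,-\gamma)=(\ell Q,-\gamma)$ preserves the walls, so $t(i+\ell,j-\gamma)=t(i,j)$ whenever both cells are present.

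Apply Proposition~\ref{prop:tiles}(a) to $c\mapsto t(oc)$. For either value of $o$, we get $t(i,j)=t(i,j+\ell)$ for $|i|<2\ell$, provided that $j$ and $j+\ell$ both lie in $[\ell+6,h-\ell-5]$. The values of $\sigma$ on level $j$ are determined by the frame and the tiles $t(i,j)$ with $-3\le i\le\ell+1$. Since $\chi$ has vertical period $2$, it follows that $r_j=r_{j+2\ell}$ whenever both subscripts lie in that interval. This implies~\eqref{eq:middle}.

By~\eqref{eq:middle}, a walk of length $h\ge6\ell$ makes a closed loop between times $2\ell$ and $4\ell$. Repeating this loop gives a walk of length $h+2\ell$ with the same endpoints. Conversely, by~\eqref{eq:middle}, a walk of length $h+2\ell$ traverses the same loop twice between times $2\ell$ and $6\ell$, so it arises from exactly one walk of length $h$. Thus $A^{h+2\ell}=A^h$ for all $h\ge6\ell$. In particular, $A^{12\ell}=A^{6\ell}$.

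\paragraph{The trace.}
The number $\Tr A^{6\ell}$ counts the perfect configurations invariant under $(k,-\gamma)$ and $(0,6\ell)$. By Proposition~\ref{prop:encoding}, each of them is $\Enc(\theta,o,t)$ for a unique frame and a unique $o$-tiling $t$. As above, $t$ is invariant under $(\ell,-\gamma)$.

Conversely, let $t$ be an $o$-tiling invariant under $(\ell,-\gamma)$, and let $s=\Enc(\theta,o,t)$. Translation by $(k,-\gamma)$ multiplies $\sigma$ by $(-1)^\ell$ and $\chi$ by $(-1)^\gamma$. It preserves $s$ because $\ell\equiv\gamma\pmod2$. By Proposition~\ref{prop:tiles}(b), $t$ has vertical period $\ell$, so $s$ is also invariant under $(0,6\ell)$.

There are $4Q$ frames. For each of them, Proposition~\ref{prop:tiles}(b) gives $\ell^2g(\ell)$ choices of $t$, since a half-turn preserves invariance under $(\ell,-\gamma)$. Hence $\Tr A^{6\ell}=4Q\ell^2g(\ell)$. \qed

\end{document}
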